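# Regression with NMAR responses and additive analytic noise: when can the follow-up subsample be dropped?

Claude

*Autonomous unpublished manuscript*

**MSC:** primary 62G08; secondary 62D10, 39B22

**Keywords:** Regression; Missing data; Identifiability; Kernel; Functional equation

**Abstract.** We study regression with independent additive noise when the odds of nonresponse are $e^{g(x)}\varphi(y)$ and there is neither an instrument nor a follow-up subsample. The regression function $m$, the noise density $f$, and $g$ and $\varphi$ are all unknown. We assume that $f$ and $\varphi$ are positive and real-analytic, and that $m$ and $g$ are continuous on a connected support. We prove that the observed data determine $m$ up to a constant unless the noise is normal, log-gamma or tilted hyperbolic secant. Every law in these three families is a true exception. We also give explicit conditions under which the whole model is identified. Under these and standard compactness and moment conditions, a kernel estimator and its plug-in classifier are consistent with no follow-up.

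## 1. Introduction

When responses are not missing at random (NMAR), the observed data generally do not determine the regression function. Let $(X,Y)\in\mathbb R^d\times\mathbb R$ and $m(x)=E(Y\mid X=x)$. Put $\Delta=1$ if $Y$ is observed and $\Delta=0$ otherwise. Mojirsheibani and Khudaverdyan (2024) estimate $m$ under the selection model

$$\pi(x,y):=P\{\Delta=1\mid X=x,Y=y\}=\big[1+e^{g(x)}\varphi(y)\big]^{-1},\tag{1}$$

with $g$ and $\varphi>0$ unknown. The choice $\varphi(y)=e^{\gamma y}$ gives the model of Kim and Yu (2011).

One way to identify $\varphi$ is to exclude a covariate from $g$ (Shao and Wang, 2016), which is impossible if $g$ depends on the only covariate. Mojirsheibani and Khudaverdyan therefore recover the responses of a small follow-up subsample of non-respondents. All of their simulation designs, however, have a feature that their estimator does not use:

$$Y=m(X)+\varepsilon,\qquad \varepsilon\text{ independent of }X,\text{ with mean zero and density }f.\tag{2}$$

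Is any follow-up needed under (1) and (2), when all four functions $m,f,g,\varphi$ are unknown?

For positive analytic $f$ and $\varphi$, and continuous $m$ and $g$ on a connected support, we find exactly which noise laws can hide the shape of $m$. They form three families. Outside them, the level of a non-constant $m$ is also identified unless $\varphi$, $g$ and $m$ satisfy an explicit relation. These results include $d=1$.

The closest work is that of Miao et al. (2016) and Zhang et al. (2016). The first treats normal, normal mixture and $t$ outcomes under parametric selection models. The second allows unknown additive noise, but with selection depending on $Y$ alone. Liu et al. (2019) and Beppu et al. (2022) model the respondents' law parametrically. Li et al. (2023) leave the respondents' noise law free, with a parametric mean and parametric logistic selection. D'Haultfœuille and Maurel (2013) assume that selection stops depending on the covariates as $Y\to\infty$.

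Normal and log-gamma exceptions, and the mixed-derivative argument that produces them, are familiar from causal discovery (Zhang and Hyvärinen, 2009). That argument does not suffice here, because $\log\pi$ contains an unknown interaction between $x$ and $y$. This interaction creates the third family. To our knowledge, the exceptions for (1)–(2) have not been classified before.

Section 2 states the identification results and constructs an estimator. Section 3 applies it to classification, and Section 4 gives examples. The proofs are in the Supplementary material that follows the discussion.

## 2. Main results

### 2.1. What do the observed data determine?

**Assumption (A).** Models (1) and (2) hold. The support $S$ of $X$ is connected, $m$ and $g$ are continuous on $S$, and $f$ and $\varphi$ are positive and real-analytic on $\mathbb R$.

**Definition.** A *competitor* is a model $(\tilde m,\tilde f,\tilde g,\tilde\varphi)$ of the form (1)–(2), with $\tilde\varphi$ positive and continuous, that gives the same law of $(X,\Delta,\Delta Y)$. No other smoothness is required of it. The true model is *identified* if every competitor gives the same law of $(X,Y,\Delta)$.

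We call $f$ *log-gamma* or *tilted hyperbolic secant* if, respectively,

$$f(u)\propto\exp(k\lambda u-\kappa e^{\lambda u})\qquad\text{or}\qquad f(u)\propto\frac{e^{\beta u}}{1+\kappa e^{\gamma u}},\tag{3}$$

where $k,\kappa>0$, $\lambda\ne0$ and $0<\beta<\gamma$. Constants may change from one formula to the next.

**Theorem 1.** *Suppose that (A) holds and that some competitor has $\tilde m(X)-m(X)$ not almost surely constant. Then one of the following holds:*

- *$f$ and $\tilde f$ are normal, and $\varphi(y)=c_0+c_1\exp(\gamma y+\kappa y^2)$ with $\kappa\ne0$;*
- *$f$ and $\tilde f$ are log-gamma, and $\varphi(y)=c_0+c_1\exp(\gamma y+\kappa e^{\lambda y})$ with $\kappa\lambda\neq0$;*
- *$f$ and $\tilde f$ are tilted hyperbolic secant, and $\varphi$ is a rational function of $e^{\gamma y}$ for some $\gamma>0$.*

*Conversely, for every $f$ in these families and every bounded, continuous, non-constant $m$, such a competitor exists for some $g$ and $\varphi$ satisfying (A).*

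Thus logistic or Student noise, for instance, reveals the shape of $m$ under every mechanism allowed by (A). The next result concerns the level of $m$.

**Theorem 2.** *Suppose that (A) holds and $m$ is non-constant. If a competitor has $\tilde m-m$ constant but gives a different law of $(X,Y,\Delta)$, then for some $\gamma\ne0$,*

$$\varphi(y)=c_0+c_1e^{\gamma y}\qquad\text{and}\qquad e^{g(x)}=M\big(e^{\gamma m(x)}\big)\ \text{ on }S,\tag{4}$$

*where $M$ is a linear fractional function, non-constant if $c_1\ne0$.*

**Corollary 1.** *Suppose that (A) holds and $m$ is non-constant.*

*(i) If $\varphi$ has none of the three forms in Theorem 1, the model is identified.*

*(ii) Let $\varphi(y)=e^{\gamma y}$ with $\gamma\ne0$, and suppose $f$ is not tilted hyperbolic secant. Then $m$ is determined up to a constant. The model is identified unless $e^g$ is a non-constant linear fractional function of $e^{\gamma m}$.*

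With several covariates, one condition removes all the exceptions.

**Theorem 3.** *Suppose that (A) holds and $\{(m(x),g(x)):x\in S\}$ has positive area. Then the model is identified.*

This condition holds if $m$ and $g$ are continuously differentiable, with linearly independent gradients at one interior point of $S$. No covariate has to be excluded from $g$.

### 2.2. An estimator that uses no follow-up

For a candidate $\psi$ for $\varphi$ and a function $\eta$ of the response, put

$$T_\psi\eta(x)=E[\Delta\eta(Y)\mid x]+\frac{E[\Delta\eta(Y)\psi(Y)\mid x]}{E[\Delta\psi(Y)\mid x]}\,E[1-\Delta\mid x].\tag{5}$$

Under (1), $T_\varphi\eta(x)=E[\eta(Y)\mid X=x]$. For $\eta(y)=y$ this is the representation used by Mojirsheibani and Khudaverdyan (2024). We keep their data splitting, kernel estimator and search over a finite cover, and change the criterion.

Split an iid sample into a training set of size $n_1$ and a validation set of size $\ell$, indexed by $\mathcal I$. Define $\hat T_\psi$ by replacing each conditional expectation in (5) with its Nadaraya–Watson estimator from the training set, using kernel $\mathcal K$, bandwidth $h$ and $0/0=0$. Write $\hat m(x;\psi)$ for $\hat T_\psi\eta(x)$ with $\eta(y)=y$, and let

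$$\hat\chi_\psi(x,\omega)=e^{-i\omega\hat m(x;\psi)}\,\hat T_\psi(e^{i\omega\,\cdot})(x).$$

This estimates the characteristic function of the residual at $x$. In the spirit of regression by dependence minimization (Mooij et al., 2009), we make it depend on $x$ as little as possible:

$$\hat\varphi_n=\operatorname*{argmin}_{\psi\in\mathcal F_n}\hat J(\psi),\qquad \hat J(\psi)=\frac1{\ell^2}\sum_{j,k\in\mathcal I}\int\big|\hat\chi_\psi(X_j,\omega)-\hat\chi_\psi(X_k,\omega)\big|^2e^{-\omega^2}d\omega .$$

**Assumption (B).**

1. The function $\varphi$ lies in a class $\mathcal F$ of positive continuous functions that is compact in the norm $\sup|\psi|/v$. Here $v\ge1$ is continuous and $E[\Delta(1+|Y|)v(Y)1\{\|X\|\le c\}]<\infty$ for all $c$.
2. The set $\mathcal F_n\subset\mathcal F$ is a finite $\epsilon_n$-cover in this norm, with $\epsilon_n\to0$.
3. The kernel is nonnegative, bounded, compactly supported and bounded away from zero near the origin. Also $h\to0$, $n_1h^d\to\infty$ and $\ell\to\infty$.

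**Theorem 4.** *Suppose that (A) and (B) hold and the model is identified. Let $X$ be independent of the data, and let $\eta$ be measurable with $|\eta(y)|\le C(1+|y|)$. Then*

$$\hat T_{\hat\varphi_n}\eta(X)\longrightarrow E[\eta(Y)\mid X]\quad\text{in probability}.$$

*In particular, if $|m|\le C$ and $\hat m$ is truncated to $[-C,C]$, then $E|\hat m(X;\hat\varphi_n)-m(X)|^p\to0$ for all $p\in[1,\infty)$.*

## 3. Application to classification with missing labels

Suppose the class label is $1\{Y>y_0\}$, so that it is missing whenever $Y$ is. Take $\eta=1_{(y_0,\infty)}$ and predict class 1 when $\hat T_{\hat\varphi_n}\eta(x)>1/2$.

**Corollary 2.** *Under the conditions of Theorem 4, the misclassification probability of this rule converges to the Bayes error.*

## 4. Examples

The first three examples prove the converse in Theorem 1. Let $m$ be bounded, continuous and non-constant. In each example $\varphi\equiv1$, and substitution shows that $\pi\,f(y-m)=\tilde\pi\,\tilde f(y-\tilde m)$.

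*Normal noise.* Let $f$ and $\tilde f$ have variances $\sigma^2$ and $2\sigma^2$. Take
$$\tilde m=2m,\qquad \pi=2^{-3/2}e^{-m^2/(2\sigma^2)},\qquad\tilde\pi=\tfrac12e^{-y^2/(4\sigma^2)}.$$

*Log-gamma noise.* Let $\tilde f=f$ be as in (3), and let $0<c<\inf e^{-\lambda m}$. Take
$$e^{-\lambda\tilde m}=e^{-\lambda m}-c,\qquad\pi=\tfrac12(1-ce^{\lambda m})^k,\qquad\tilde\pi=\tfrac12\exp(-c\kappa e^{\lambda y}).$$

*Tilted hyperbolic secant noise.* Let $\tilde f=f$ be as in (3), and let $c>\sup m$. Take
$$\tilde m\equiv c,\qquad\pi=e^{\beta(m-c)},\qquad e^{\tilde g}=e^{\gamma(c-m)}-1,\qquad\tilde\varphi(y)=\frac{\kappa e^{\gamma(y-c)}}{1+\kappa e^{\gamma(y-c)}}.$$
Here an arbitrary bounded regression curve cannot be told apart from a flat one.

*An unidentified level.* Let $\varphi(y)=e^{\gamma y}$ and $g=-\gamma m$, with $\gamma\neq0$. Response then depends only on $\varepsilon$. The same data arise under completely random nonresponse with $\tilde m=m+E(\varepsilon\mid\Delta=1)$, so the situation in Theorem 2 occurs for every $f$.

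*The designs of Mojirsheibani and Khudaverdyan.* All four have normal noise and a linear $g$ with a nonzero coefficient on $x_1$. Their $m$ is linear in $x_1$ and quadratic in $x_2$, so Theorem 3 identifies all four without follow-up. Their two families for $\varphi$, with $|\gamma|\le15$, satisfy (B1) with $v(y)=e^{16|y|}$. Their second choice, $\varphi(y)=(0.1+\gamma^2y^2)^{-1}$ with $\gamma\ne0$, is neither entire nor periodic on $\mathbb C$. Corollary 1(i) therefore covers it even when $d=1$.

## 5. Discussion

Under (A), independence of the noise can replace a follow-up subsample, apart from explicit exceptions. This exchanges data for a structural assumption that the follow-up approach does not need. In particular, (A) excludes bounded, discrete and heteroscedastic responses. Theorem 4 gives no rate, and we make no finite-sample claim. A follow-up is likely to remain useful near the exceptional models.

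## Supplementary material: proofs

### S1. Reduction to a functional equation

Fix a competitor. For almost every $x$, we have $\tilde\pi(x,y)\tilde f(y-\tilde m(x))=\pi(x,y)f(y-m(x))$ for almost every $y$. Hence $\tilde f$ has a positive continuous version.

Let $Z$ be the closed subset of $\mathbb R^2\times(0,\infty)^2$ consisting of the points $(t,\tilde t,a,\tilde a)$ with

$$\frac{\tilde f(y-\tilde t)}{f(y-t)}=\frac{1+\tilde a\tilde\varphi(y)}{1+a\varphi(y)}\qquad\text{for all }y\in\mathbb R.\tag{6}$$

Then $\zeta(x)=(m,\tilde m,e^g,e^{\tilde g})(x)$ lies in $Z$ for almost every $x$. Put $r=\tilde\varphi/\varphi$. We often use the *crossing principle*: a ratio of positive continuous densities is either identically 1 or takes values on both sides of 1.

**Lemma 1.** *(i) The projections of $Z$ to $(t,a)$ and to $(\tilde t,\tilde a)$ are injective. If $r$ is constant, the competitor gives the true law of $(X,Y,\Delta)$.*

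*(ii) The map $\zeta$ has a continuous version $S\to Z$.*

*(iii) If $(m,g)$ is non-constant, then $\tilde f$ and $\tilde\varphi$ are analytic, and $Z$ is a countable union of connected analytic manifolds.*

*Proof.* (i) Two points of $Z$ with the same $(t,a)$ satisfy
$$\tilde f(y-\tilde t_1)/\tilde f(y-\tilde t_2)=(1+\tilde a_1\tilde\varphi)/(1+\tilde a_2\tilde\varphi).$$
Crossing gives $\tilde a_1=\tilde a_2$, and comparing means gives $\tilde t_1=\tilde t_2$. The other projection is symmetric. If $r$ is constant, crossing makes both sides of (6) equal to 1.

(ii) Put $q_{t,a}(y)=f(y-t)/(1+a\varphi(y))$, and take points of $Z$ with $(t_n,a_n)\to(t,a)$. If $|\tilde t_n|\to\infty$ or $\tilde a_n\to\infty$ along a subsequence, (6) gives $\int_0^1q_{t,a}=0$. If $\tilde t_n$ converges and $\tilde a_n\to0$, it gives $\int q_{t,a}=1$. Both are false. So the projection to $(t,a)$ is proper, and has a closed image and a continuous inverse. Sets of full measure are dense in $S$, which proves (ii).

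(iii) The connected set $\zeta(S)$ has more than one point. Choose points of $Z$ converging to some $(t,\tilde t,a,\tilde a)\in Z$ with a limiting unit direction $(e_1,e_2,e_3,e_4)$. Write $q=q_{t,a}$ and $\dot q=e_1\partial_tq+e_3\partial_aq$. Difference quotients of $\tilde f(y-\tilde t)=q(1+\tilde a\tilde\varphi)$ give, as distributions,

$$-e_2\tilde f'(y-\tilde t)=\dot q+(\tilde a\dot q+e_4q)\tilde\varphi .$$

If $e_2\ne0$, substitute $\tilde\varphi=(\tilde f(\cdot-\tilde t)/q-1)/\tilde a$. This is a linear differential equation with analytic coefficients, so $\tilde f$ and $\tilde\varphi$ are analytic.

If $e_2=0$ and $\tilde a\dot q+e_4q\not\equiv0$, then $\tilde\varphi$ is a continuous quotient of analytic functions. It is therefore analytic, and so is $\tilde f$.

Otherwise $\dot q\equiv0$ and $e_2=e_4=0$. The equation $\dot q=0$ reads $e_1f'(y-t)=-e_3\varphi q$. Since $f'$ has a zero, $e_3=0$ and then $e_1=0$, a contradiction.

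Finally, $Z$ is the zero set of one analytic function: the integral over $y\in[0,1]$ of the squared difference of the two sides of (6). Such a set is a locally finite union of connected analytic manifolds (Bierstone and Milman, 1988, Sec. 2). ∎

### S2. Solutions along an arc

In S2 and S3 all four functions in (6) are analytic, so the two models play symmetric roles. An *arc* is an analytic map $s\mapsto(t,\tilde t,a,\tilde a)\in Z$ on an open interval $I$. If $t$ is non-constant, then after shrinking and reparametrizing, the arc has one of three types:

- **Type I:** $t=s$, and $\tilde t-t$ is constant.
- **Type II:** $t=s$, and $\tilde t$ is constant.
- **Type III:** $t-\tilde t=s$, and $t'\tilde t'$ never vanishes.

**Proposition 1.** *Let $r$ be non-constant. Type I implies (a), Type II implies (d), and Type III implies (b), (c) or (d).*

*(a) $\varphi=c_0+c_1e^{\gamma y}$ and $a=M(e^{\gamma t})$, as in (4).*

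*(b) The first alternative of Theorem 1 holds, and $a=b_0+b_1e^{Q(t)}$ with $Q$ quadratic.*

*(c) The second alternative holds, and $a=b_0+b_1\xi^k(\xi+c)^{-\tilde k}$, with $\xi\propto e^{-\lambda t}$, $k>0$ and $c\ne0$.*

*(d) The third alternative holds, for $\tilde\varphi$ as well as $\varphi$. Moreover $a$ is non-constant, and $\tilde a\,\tilde\varphi(t+u_0)=-1$ for every complex pole $u_0$ of $f$.*

Type I is related to the addition equation of Braden and Buchstaber (1997), but we do not use their solution.

Write $u=y-t$, $\tilde u=y-\tilde t$, $G=1+a\varphi$ and $\tilde G=1+\tilde a\tilde\varphi$. Let $\rho(s,y)=\tilde G/G$ be the common value in (6). In Type I, $\rho=R(u)$ for a function $R$, which is non-constant by crossing. In Type II put $w(y)=\tilde f(\tilde u)$, and otherwise put $w=1$.

A function is *separable* if it is a function of $s$ times a function of $y$. Call $G$ *active* if both $a$ and $\varphi$ are non-constant, and likewise for $\tilde G$. An inactive factor depends on at most one variable.

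In Type II, $a$ is non-constant. Otherwise, differentiating $1/f(u)=\tilde G/(wG)$ in $s$ would show that $f$ is monotone. Also $\rho$ is not separable in Type II, since $f$ is not an exponential.

**For the rest of S2, assume that $\rho$ is not separable.**

**Lemma 2.** *The functions $\varphi,\tilde\varphi$ extend meromorphically to $\mathbb C$. So does $R$ in Type I, and so do $f,\tilde f$ in Types II and III.*

*Proof.* Extend the arc holomorphically near some $s_0$. Choose $\epsilon>0$ so that $t$ is a coordinate on the disc of radius $2\epsilon$ about $t_0=t(s_0)$, and likewise $\tilde t$ in Type III. Suppose $\varphi,\tilde\varphi,w$ are meromorphic on $|y|<\varrho$, as holds for small $\varrho$. We show that $\varrho$ can be increased by $\epsilon$.

A meromorphic function of $(t,y)$ on the product of the two discs that is annihilated by $\partial_t+\partial_y$ is a meromorphic function of $u$ on $|u+t_0|<\varrho+2\epsilon$. This is because the level sets of $u$ are convex. Apply this to $R=\rho$ in Type I, to $f=w/\rho$ in Type II, and to $f'/f=(\partial_s+\tilde t'\partial_y)\log\rho$ in Type III.

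In Type III, $f'/f$ is locally the logarithmic derivative of $1/\rho$ along a curve $\tilde u=\text{const}$ on which $\rho\not\equiv0,\infty$. So $f$ itself is meromorphic on the larger disc, and symmetrically so is $\tilde f$.

In Types I and III, choose $s_1,s_2$ near $s_0$ with $\rho(s_1,\cdot)/\rho(s_2,\cdot)$ non-constant. The equations
$$a\rho\,\varphi-\tilde a\,\tilde\varphi=1-\rho\tag{7}$$
at $s_1,s_2$ then have a determinant that is not identically zero. Cramer's rule extends $\varphi,\tilde\varphi$ to $|y|<\varrho+\epsilon$.

In Type II, solve $f(u)=w+a(w\varphi)-\tilde af(u)\tilde\varphi$ for $(w,w\varphi,\tilde\varphi)$ using three values of $s$ near $s_0$. This fails only if $s\mapsto\tilde af(y-s)$ lies in $\operatorname{span}(1,a)$ for every $y$. The translates $f(\cdot-s)$ would then span a finite-dimensional space. So $f$ would be an exponential polynomial, which is not integrable. ∎

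We use the Briot–Bouquet theorem: a meromorphic function on $\mathbb C$ that is algebraically dependent with its derivative is rational, rational in an exponential, or elliptic (see Eremenko et al., 2009). The next proof compares poles in a function field, as in Rosenlicht (1972).

**Lemma 3.** *If $G$ is active, then $\varphi$ is of one of these three kinds. The same holds for $\tilde G$ and $\tilde\varphi$.*

*Proof.* In every type $t''=\tilde t''$, so $D_1=\partial_s+t'\partial_y$ and $D_2=\partial_s+\tilde t'\partial_y$ commute. They annihilate $u$ and $\tilde u$, respectively. Hence $D_1D_2\log\rho=0$, that is,

$$\tilde G^2\,(G\,D_1D_2G-D_1G\,D_2G)=G^2\,(\tilde G\,D_1D_2\tilde G-D_1\tilde G\,D_2\tilde G).\tag{8}$$

For fixed $s$, this is a polynomial identity in six functions: $\varphi,\tilde\varphi$ and their first two derivatives.

Suppose $\varphi,\varphi'$ are algebraically independent. Extend them to a transcendence basis of the field generated over $\mathbb C$ by the six functions. Let $\Bbbk$ be generated by the basis elements other than $\varphi$. Choose a nonzero $F\in\Bbbk[\varphi]$ such that the six functions are integral over $\mathcal O=\Bbbk[\varphi,1/F]$, and the minimal polynomial $\Pi$ of $\tilde\varphi$ over $\Bbbk(\varphi)$ has discriminant invertible in $\mathcal O$.

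Take $s$ with $a'\ne0$ and $F(c)\ne0$, where $c=-1/a(s)$. At $\varphi=c$, the polynomial $\Pi$ has distinct roots in $\bar\Bbbk$. For each root $\tau$, integrality extends $\varphi\mapsto c$, $\tilde\varphi\mapsto\tau$ to a $\Bbbk$-homomorphism into $\bar\Bbbk$ defined on all six functions. It sends $G$ to 0, and it sends $D_1G\,D_2G$ to
$$(a'c+t'a\varphi')(a'c+\tilde t'a\varphi')\ne0.$$
By (8), $\tau=-1/\tilde a(s)$.

Thus $\Pi$ has degree one. So $\tilde\varphi=\Phi(\varphi)$ for a rational function $\Phi$ over $\Bbbk$ with $\Phi(-1/a)=-1/\tilde a$. Since $\Phi$ takes complex values at infinitely many complex points, it has complex coefficients. It is non-constant because $\tilde\varphi>0$.

It follows that $\tilde G$ is active and $\tilde\varphi,\tilde\varphi'$ are algebraically independent. By symmetry, $\Phi$ has a rational inverse and so is linear fractional. But then
$$\rho=\frac{\tilde a}{a}\,\frac{\Phi(\varphi)-\Phi(-1/a)}{\varphi+1/a}$$
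is separable, a contradiction. ∎

Consequently, an active factor has finite order in $y$, and its logarithm is $O(|y|)$ as $y\to\pm\infty$.

We now locate its zeros. Below, *generic* means outside a countable set of $s$. Let $\Lambda$ be the group of periods of $\varphi$, and put

$$A=\{u_0\in\mathbb C: a\varphi(t+u_0)\equiv-1\},\qquad B=\{u_0\in\mathbb C: a\varphi(\tilde t+u_0)\equiv-1\},$$

where the identities are in $s$. In Types I and II, set $B=\emptyset$ instead. Define $\tilde\Lambda,\tilde A,\tilde B$ by replacing $(a,\varphi)$ with $(\tilde a,\tilde\varphi)$.

If $A\ne\emptyset$, then $G$ is active and $A$ is a coset of $\Lambda$. It is invariant under conjugation and misses $\mathbb R$, so $\Lambda$ contains a nonzero imaginary number. We can therefore choose an entire function $\theta_A$ of finite order, positive on $\mathbb R$, with simple zeros exactly on $A$:

- If $A=\emptyset$, take $\theta_A=1$.
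- If $\Lambda=2\pi i\mathbb Z/\delta$ with $\delta>0$, take $\theta_A(u)=1+\kappa e^{\delta u}$ with a suitable $\kappa>0$.
- If $\Lambda$ is a lattice, it has a least positive real element $\omega$. Take the $\omega$-periodic product $\prod(1-e^{2\pi i(u_0-u)/\omega})(1-e^{-2\pi i(\bar u_0-u)/\omega})$ over $u_0\in A$ modulo $\omega$ with $\operatorname{Im}u_0>0$.

Do the same for the other three sets, and put

$$N=\frac{G}{\theta_A(u)\theta_B(\tilde u)},\qquad\tilde N=\frac{\tilde G}{\theta_{\tilde A}(u)\theta_{\tilde B}(\tilde u)}.$$

For active $G$ and generic $s$, the zeros of $G(s,\cdot)$ are simple. Those outside the disjoint sets $t+A$ and $\tilde t+B$ are the zeros of $N(s,\cdot)$, and we call them *stray*. We say that $G$ *has strays* if they exist for uncountably many $s$.

**Lemma 4.** *(i) There is an entire $H$, real on $\mathbb R$, such that $e^H\theta_A/\theta_{\tilde A}$ equals $1/R$ in Type I and $f$ otherwise. In Type III, likewise, $\tilde f=e^{\tilde H}\theta_{\tilde B}/\theta_B$. Put $\tilde H=0$ in the other types, and $L=H(u)-\tilde H(\tilde u)$. Then $wN=e^L\tilde N$, and*
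$$L=L_1(s)+L_2(y),\qquad t'H''(u)=\tilde t'\tilde H''(\tilde u).\tag{9}$$

*(ii) In Types I and III, two active factors have the same strays. If they have strays, then $\Lambda=\tilde\Lambda$.*

*(iii) Let $G$ be active. If $N$ is separable, then $G$ has no strays. If $G$ has no strays, there are two possibilities. In the first, $\Lambda$ is a lattice, the type is III and $t+\tilde t$ is constant. In the second, $\Lambda=2\pi i\mathbb Z/\delta$, $\varphi=V(z)/W(z)$ with $z=e^{\delta y}$, and*
$$(1+p_1z)(1+p_2z)=\alpha(s)(W+aV),\qquad N=\frac1{\alpha W},\qquad\alpha\in\operatorname{span}(1,\,p_1+p_2,\,p_1p_2).\tag{10}$$
*Here $1+p_1z=\theta_A(u)$ and $1+p_2z=\theta_B(\tilde u)$. The real polynomials $V,W$ are coprime, and their larger degree is the number of nonempty sets among $A,B$. The analogous statements hold for $\tilde G$.*

*Proof.* (i) Fix $u_0\in\mathbb C$, and compare orders in (6) at $y=t+u_0$ for generic $s$. The order of $f$ at $u_0$ (of $1/R$ in Type I) is $1_A(u_0)-1_{\tilde A}(u_0)$. The argument for $\tilde f$ is the same. This gives the factorizations and $wN=e^L\tilde N$.

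Each of $G$, $\tilde G$ and the four $\theta$ factors, divided by its value at $s_0$, has finite order in $y$. Each such ratio is bounded above and away from zero on $\mathbb R$. So the entire function $L(s,\cdot)-L(s_0,\cdot)$ is a polynomial that is bounded on $\mathbb R$, hence constant. This proves (9).

(ii) The ratio $N/\tilde N=e^L$ has no zeros or poles. So the two stray sets agree and are invariant under both groups. For $\omega\in\tilde\Lambda$, we get $\varphi(y+\omega)=\varphi(y)$ at uncountably many points, so $\omega\in\Lambda$. The reverse inclusion is symmetric.

(iii) The zeros of a separable $N$ do not move with $s$, whereas the zeros of $G$ for different values of $a$ are disjoint. This proves the first claim.

With no strays, the solutions of $\varphi=-1/a$ form one coset of $\Lambda$ for each nonempty set among $A,B$. If $\varphi$ is elliptic, there must be two cosets, and their sum is constant by Abel's theorem. Otherwise $\varphi$ is rational in $z$. Comparing roots gives the first identity in (10), and the second follows. For the third, apply a linear functional equal to 1 at $W$ and 0 at $V$. ∎

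### S3. Proof of Proposition 1

Suppose first that $\rho=\rho_1(s)\rho_2(y)$ with both factors non-constant. The kernel $\rho_1\rho_2-1=\tilde a\tilde\varphi-(a\rho_1)(\varphi\rho_2)$ has rank two, so

$$\varphi=c_0+c_1/\rho_2,\qquad a=b_0+b_1/\rho_1.\tag{11}$$

#### Type I

If $\rho$ is separable, then $R$ is a non-constant exponential, and (11) gives the forms in (a). If $a$ were constant, $\tilde G=RG$ would be separable and would depend on $s$. This forces $\tilde\varphi$ to be constant, and makes $G>1$ a non-constant exponential in $y$, which is impossible. So (a) holds.

Now let $\rho$ be non-separable. By (9), $H(u)=\beta u+\text{const}$, and therefore $A\ne\tilde A$. We prove (a) for both models.

*Exactly one active factor, say $G$.* Then $N=e^L\tilde G$ is separable, and (10) gives $1/\tilde G=e^L\alpha W$ with $\varphi$ of degree one in $z$. The exponential sum $e^{\beta y}W(e^{\delta y})$ is bounded, hence constant. So $W$ is a monomial, $\beta\in\{0,-\delta\}$, and $\tilde\varphi$ is constant. It follows that $\varphi$ is affine in $e^{\pm\delta y}$ and $1/\tilde G$ is affine in $e^{\pm\delta t}$. Together with $a=-1/\varphi(t+u_0)$ for $u_0\in A$, this gives (a) for both models.

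*Two active factors.* By crossing, we may shift $t$ so that $R(0)=1$. Then $a/\tilde a=r(t)$ and
$$R(u)-1=\frac{a\varphi}{G}\Big(\frac{r(y)}{r(t)}-1\Big),$$
so $R'(0)\ne0$.

We need one fact about limits. Suppose that $\varphi,\tilde\varphi$ are rational in $e^{\delta y}$, and that $R$ tends to $R_*\in(0,\infty)\setminus\{1\}$ at one end of $\mathbb R$. The limits $\varphi_*,\tilde\varphi_*$ at that end are finite, since otherwise $r(y)\to R_*r(t)$ for every $t$. Hence $\tilde a\tilde\varphi_*=aR_*\varphi_*+R_*-1$. As $a$ and $\tilde a$ are non-constant, both limits are positive. Thus

$$\tilde a=k_1a+k_0,\qquad\text{where }k_0\text{ has the sign of }R_*-1.\tag{12}$$

Suppose there are strays. Then $\Lambda=\tilde\Lambda$, and $R$ is $\Lambda$-periodic with at most one simple pole modulo $\Lambda$. So $\Lambda$ is not a lattice, and
$$R=Cx^j\,\frac{1+\tilde\kappa x}{1+\kappa x},\qquad x=e^{\delta u},$$
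with $j\in\mathbb Z$ and distinct $\kappa,\tilde\kappa\ge0$.

Let $R(\omega)=1$ with $\omega\in\mathbb C$. Then $r(t+\omega)=a/\tilde a=r(t)$, so $\omega$ is a period of $r$. A stray $y$ satisfies $r(y)=a/\tilde a$, and therefore $G=\tilde G$ at $y+\omega$. So either $G(s,y+\omega)=0$ or $R(y+\omega-t)=1$. The second case confines $y-t$ to a fixed countable set, which for generic $s$ forces $y-t\in A$, contrary to $y$ being stray. Thus $\varphi(y+\omega)=\varphi(y)$ at uncountably many points, and $\omega\in\Lambda$.

Hence $x=1$ is the only solution of $R=1$ in $\mathbb C\setminus\{0\}$, and it is simple. If $R$ took both $x=0$ and $x=\infty$ into $\{0,\infty\}$, it would have degree one and be a monomial, which it is not. So one of these two values is finite and nonzero. The formula for $R$ then makes it linear fractional, so that value is not 1, and (12) applies. At strays $a=-1/\varphi$ and $\tilde a=-1/\tilde\varphi$, so $1/\tilde\varphi=k_1/\varphi-k_0$ identically. Then $\rho=k_1r(y)$ is separable, a contradiction.

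So there are no strays, and (10) gives $e^{\beta y}W(e^{\delta y})\propto\tilde W(e^{\gamma y})$, with both polynomials of degree at most one. If they are not monomials, then $\beta=0$ and $\gamma=\delta$. In that case $R$ has finite positive limits on opposite sides of 1, and (12) gives $k_0$ both signs. Hence they are monomials. Now (a) follows from $a=-1/\varphi(t+u_0)$, $u_0\in A$, and its counterpart for $\tilde a$.

#### Type II

By (9), $f=Ce^{\beta u}\theta_A/\theta_{\tilde A}$. Integrability forces

$$\theta_{\tilde A}=1+\kappa e^{\gamma u},\qquad 0<\beta<\gamma,\qquad\text{and}\qquad\beta+\delta<\gamma\ \text{ if }\ \theta_A=1+\kappa'e^{\delta u}.\tag{13}$$

So $\tilde\varphi$ is rational in $e^{\gamma y}$, and $\tilde a=-1/\tilde\varphi(t+u_0)$, $u_0\in\tilde A$, is rational in $e^{\gamma t}$.

Suppose $\varphi(y_1)\ne\varphi(y_2)$ for some real $y_1,y_2$. Then 1 is a linear combination of $G(s,y_1)$ and $G(s,y_2)$. Since $G=f(u)\tilde G/w$, there are rational functions $R_1,R_2$ with
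$$e^{\beta t}=\sum_{j=1}^2\theta_A(y_j-t)R_j(e^{\gamma t}).$$
This identity extends to all complex $t$.

If $\theta_A$ has a real period $\omega$, which includes $\theta_A=1$, take $t=t_0+n\omega$. Then $x^{\beta/\gamma}$ agrees with a rational function along a sequence $x\to\infty$, which is impossible.

Otherwise the identity has the form $e^{\beta t}=R_3(e^{\gamma t})+e^{-\delta t}R_4(e^{\gamma t})$. A shift by $2\pi i/\gamma$ multiplies the three terms by $e^{2\pi i\beta/\gamma}$, $1$ and $e^{-2\pi i\delta/\gamma}$. By (13) the first multiplier differs from the other two, which is again impossible.

Thus $\varphi$ is constant, $A=\emptyset$, and $f$ is tilted hyperbolic secant. Now $\tilde N=e^{-L}wG$ is separable, so (10) gives $w\propto e^{\beta y}/(w_0+w_1e^{\gamma y})$. As $w$ is a positive density, $w_0w_1>0$. This proves (d).

#### Type III

If $\rho$ is separable, put $H=\log f$ and $\tilde H=\log\tilde f$, so that (9) holds in this case too. It gives $\tilde H''(u+s)=(t'/\tilde t')H''(u)$. So either $H''=\tilde H''=0$, or
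$$H''=-Ce^{\lambda u},\qquad\tilde H''=-\tilde Ce^{\lambda u},$$
where $C,\tilde C>0$ by integrability.

*Case $H''\ne0$.* Replacing $y$ by $-y$ if necessary, assume $\lambda\ge0$. We have $Ct'e^{-\lambda t}=\tilde C\tilde t'e^{-\lambda\tilde t}$, so $t'\tilde t'>0$. Also $c=\tilde Ce^{-\lambda\tilde t}-Ce^{-\lambda t}$ is constant, and it is nonzero because $t'\ne\tilde t'$. Moreover $L_2''=ce^{\lambda y}$.

If $\lambda=0$, then $\tilde t$ is affine in $t$, and $L_1$ is quadratic in $t$ with leading coefficient $C(C-\tilde C)/(2\tilde C)\ne0$.

If $\lambda>0$, write the linear parts of $H,\tilde H$ as $k\lambda u,\tilde k\lambda u$. Integrability at $-\infty$ gives $k,\tilde k>0$. With $\xi=Ce^{-\lambda t}$, we get $e^{L_1}\propto\xi^k(\xi+c)^{-\tilde k}$.

When $\rho$ is separable, $\rho=e^{-L}$, and (11) gives (b) or (c).

Suppose $\rho$ is not separable. Then $\log\rho=-L+O(|y|)$ is not $O(|y|)$. So exactly one factor is active, say $G$, and the other depends only on $y$. Then $N=e^L\tilde G$ is separable. Since $t'\tilde t'>0$, Lemma 4(iii) gives (10), with $\alpha\propto e^{-L_1}$.

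For $\lambda=0$, this makes the exponential of a quadratic equal to a finite exponential sum in $t$, which is impossible. For $\lambda>0$, it makes $\xi^{-k}(\xi+c)^{\tilde k}$ a polynomial in $\xi^{\delta/\lambda}$ and $(\xi+c)^{\delta/\lambda}$. Continue analytically into the upper half-plane and let $\xi\to0$. The first expression is unbounded and the second is bounded, a contradiction.

*Case $H''=\tilde H''=0$.* Here $\rho$ is not separable, since $f$ is not an exponential. Let $\beta,\tilde\beta$ be the slopes of $H,\tilde H$. The argument for (13) applies to both densities. It shows that $\tilde A$ and $B$ are nonempty, with $\tilde\Lambda=2\pi i\mathbb Z/\gamma$ and $\Lambda=2\pi i\mathbb Z/\delta$. Statement (d) follows once we show that $A=\tilde B=\emptyset$.

If $A\ne\emptyset$, then $\delta<\gamma$, and if $\tilde B\ne\emptyset$, then $\gamma<\delta$. By symmetry it suffices to exclude $A\ne\emptyset=\tilde B$. In that case
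$$0<\tilde\beta<\delta<\beta+\delta<\gamma.$$
Since $\Lambda\ne\tilde\Lambda$, there are no strays. So (10) holds with degree two for $\varphi$ and degree one for $\tilde\varphi$. The identity $N=e^L\tilde N$ splits into

$$e^{\beta y}W(e^{\delta y})\propto e^{\tilde\beta y}\tilde W(e^{\gamma y}),\qquad e^{-\beta t}\alpha\propto e^{-\tilde\beta\tilde t}\tilde\alpha,\tag{14}$$

where $\tilde\alpha\in\operatorname{span}(1,e^{-\gamma t})$. Since $\beta+\delta\notin\{\tilde\beta,\tilde\beta+\gamma\}$, the polynomial $W$ has no linear term.

The quadratics $(1+p_1z)(1+p_2z)$ lie in the plane spanned by $V$ and $W$. So $p_2\propto e^{-\delta\tilde t}$ is a non-constant linear fractional function of $p_1\propto e^{-\delta t}$. By (14), $p_2^{\tilde\beta/\delta}$ extends meromorphically to all complex $t$. As $0<\tilde\beta/\delta<1$, the function $p_2$ has no zero or pole at a finite nonzero $p_1$. Proportionality of $p_1$ and $p_2$ would contradict $t'\ne\tilde t'$. Hence $p_1p_2$ is a constant $c>0$, and $t+\tilde t$ is constant.

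The plane is therefore spanned by $z$ and $1+cz^2$, so $W\propto1+cz^2$. The first relation in (14) gives $\tilde\beta=\beta$ and $\gamma=2\delta$. Applying to (10) a functional equal to 1 at $W$ and 0 at $V$ gives $\alpha=b_0+b_1(p_1+c/p_1)$ with $b_0\ne0$. But the second relation in (14) gives
$$\alpha\in\operatorname{span}\big(e^{2\beta t},e^{2(\beta-\delta)t}\big).$$
Since $0<\beta<\delta$, this has no constant term, a contradiction. ∎

### S4. Proofs of the main results

**Proof of Theorem 1.** By Lemma 1, both $r$ and $(m,g)$ are non-constant, and $t-\tilde t$ takes an interval of values on $Z$. It is therefore non-constant on one of the countably many manifolds, and hence on an arc. If $t$ is non-constant on that arc, Proposition 1 gives (b), (c) or (d). Otherwise, exchanging the models gives Type II and hence (d). The converse was shown in Section 4. ∎

**Proof of Theorem 2.** Here $r$ is non-constant, and the left side of (6) equals $R(y-t)$ on all of $\zeta(S)$. For each $t$ in the interval $m(S)$, regard (7) as a linear equation for $(a,\tilde a)$.

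Its coefficients $R(\cdot-t)\varphi$ and $\tilde\varphi$ are linearly independent. Otherwise $1-R(\cdot-t)$ would be a multiple of $\tilde\varphi$, so crossing would give $R\equiv1$ and $r$ constant. By Cramer's rule, $a$ and $\tilde a$ are analytic functions of $t$ on $m(S)$. This is an arc of Type I, and the relation in (a) extends to the whole interval by analyticity. ∎

**Proof of Corollary 1.** Part (i) follows from Theorems 1 and 2, since $c_0+c_1e^{\gamma y}$ has the third form in Theorem 1. For (ii), suppose $e^{\gamma y}-c_0=c_1e^{Q(y)}$ with $Q$ entire. Then $c_1\neq0$ and the right side has no complex zeros, so $c_0=0$ and $Q$ is affine. This excludes the first two alternatives of Theorem 1. The third is excluded by assumption, and Theorem 2 completes the proof. ∎

**Proof of Theorem 3.** Suppose some competitor has $r$ non-constant. By Lemma 1 and Sard's theorem, the projection to $(t,a)$ has rank two at some point of one of the manifolds. So $Z$ contains the graph of an analytic map $(t,a)\mapsto(\tilde t,\tilde a)$ over an open rectangle.

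On a segment of slope one, $a=t+\text{const}$, which is incompatible with (a), (b) and (c). So (d) holds on every such segment, and $\tilde a=-1/\tilde\varphi(t+u_0)$ throughout the rectangle, for a fixed pole $u_0$ of $f$.

On a segment with $t$ fixed, $\tilde a$ is then constant, so $\tilde t$ is non-constant by Lemma 1(i). After exchanging the models this is a Type II arc, on which $\tilde a$ must be non-constant. This contradiction shows that $r$ is constant, and Lemma 1(i) applies. ∎

**Proof of Theorem 4.** Under (B3), the kernel regression estimator of any integrable variable is consistent in expected $L_1$ norm, whatever the law of $X$ (Devroye and Wagner, 1980). Since $\mathcal K$ has compact support, integrability on each set $\{\|X\|\le c\}$ suffices for convergence in probability at $X$.

Apply this to the terms of (5) for $\psi$ in a fixed finite $\epsilon$-cover of $\mathcal F$, and to the envelope $\Delta(1+|Y|)v(Y)$. Letting $\epsilon\downarrow0$ gives convergence uniformly in $\psi$. By compactness, $\inf_{\psi}E[\Delta\psi(Y)\mid X]>0$ almost surely. Hence

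$$\sup_{\psi\in\mathcal F}\big|\hat T_\psi\eta(X)-T_\psi\eta(X)\big|\to0\quad\text{in probability}.\tag{15}$$

Let $\chi_\psi$ and $J$ be the population versions of $\hat\chi_\psi$ and $\hat J$. Both $\hat\chi_\psi$ and $\chi_\psi$ have modulus at most 1, and $\chi_\psi$ is continuous in $\psi$. By (15), dominated convergence and the uniform law of large numbers on the compact set $\mathcal F$, we get $\sup_{\mathcal F}|\hat J-J|\to0$ in probability. Since $J$ is continuous, $J(\varphi)=0$ and $\epsilon_n\to0$, it follows that $J(\hat\varphi_n)\to0$ in probability.

Now $T_\psi$ is expectation under the conditional density
$$\pi(x,y)f(y-m(x))\{1+a_\psi(x)\psi(y)\},\qquad a_\psi(x)=\frac{E[1-\Delta\mid x]}{E[\Delta\psi(Y)\mid x]}.$$
If $J(\psi)=0$, the centered version of this density is the same for almost every $x$. It then defines a competitor with $\tilde\varphi=\psi$ and $e^{\tilde g}=a_\psi$. Identification gives $T_\psi\eta(X)=T_\varphi\eta(X)$ almost surely.

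The continuous function $\psi\mapsto E\min\{1,|T_\psi\eta(X)-T_\varphi\eta(X)|\}$ therefore vanishes wherever $J$ does. By compactness, its value at $\hat\varphi_n$ tends to zero in probability. Together with (15), this proves the first claim. The second follows by bounded convergence. ∎

**Proof of Corollary 2.** The excess error of a plug-in rule is at most $2E|\hat T_{\hat\varphi_n}\eta(X)-E[\eta(Y)\mid X]|$ (Devroye et al., 1996, Theorem 2.2). Both terms lie in $[0,1]$, so the bound tends to zero by Theorem 4. ∎
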